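# Isometric diffusion maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A diffusion map distorts local distances, and the distortion is usually controlled only as the time tends to zero. We ask whether the diffusion can be chosen so that there is no distortion at a given time. On a closed Riemannian manifold with a prescribed stationary distribution, we show that at most one diffusion has this property. On a surface it exists for every metric and every time, as a weak solution whose diffusion map is Lipschitz and isometric almost everywhere. On every manifold of dimension $d\ge3$ it fails to exist for some metrics, and the obstruction is sub-Riemannian. Combining the scales removes the obstruction: when the eigenfunctions are weighted by $\lambda^{-s/2}$, every metric is realized for $1+d/2<s\le(d+5)/2$, and the upper bound is sharp for $d\ge3$. The solutions are limits of convex programs on finite samples. We also show that the diffusion distance at a single time determines both the geometry and the density.

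*Keywords:* Diffusion maps; Diffusion distance; Isometric maps; Maximum entropy; Dirichlet forms; Manifold learning

## 1. Introduction

A basic requirement on a new representation of a data set is that nearby points keep their mutual distances. Spectral methods meet it only approximately. In the framework of Coifman and Lafon [1], one selects a kernel, turns it into a Markov process, and represents the data by eigenfunctions damped according to a time $t$. Euclidean distance in the new coordinates is the diffusion distance. It depends on the kernel, and even between neighboring points it differs from the original distance.

This discrepancy is well understood for short times. Bérard, Besson and Gallot [2] proved that the normalized heat kernel embedding becomes isometric as $t\to0$. Portegies [3] obtained almost isometric embeddings with a controlled number of eigenfunctions, and Ambrosio, Honda, Portegies and Tewodrose [4] treated singular spaces. Wang and Zhu [5] obtained an exact isometry for small $t$ by adding a correction to the embedding, so that its coordinates are no longer eigenfunctions. All these results need $t$ to be small compared with the geometry.

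Anisotropic kernels, however, produce a much larger family of diffusions than the heat flow [1,6]. In this paper we use this freedom to pose the inverse problem. *Given a Riemannian metric, a distribution of points and a time, is there a diffusion whose diffusion map is exactly isometric, and is it unique?* Equivalently, which geometries are diffusion geometries, and how much do they remember of the process?

We answer both questions with no smallness assumption. Uniqueness always holds. At a single time, existence holds for all metrics on a surface, and fails for some metric on every manifold of higher dimension. For distances that combine all times, existence holds in every dimension up to a sharp exponent. In particular, every closed Riemannian manifold has a canonical isometric map into $\ell^2$ whose coordinates are the eigenfunctions of a reversible Markov semigroup.

Our solutions are weak. Their coefficients are measures, and the isometry holds almost everywhere. We do not prove that the map is smooth or everywhere injective, nor that the process has continuous paths. Some enlargement of the class of elliptic diffusions is unavoidable, and we show that the single-time solution on a surface is a strong limit of classical diffusion maps.

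Section 2 formulates the problem, and Section 3 gives the variational principle behind uniqueness. Section 4 treats existence at a single time, and Section 5 combines the scales. Section 6 deals with finite data. The proofs are in the appendices.

## 2. Diffusion metrics

Throughout, $(M,G)$ is a smooth, closed, connected Riemannian manifold of dimension $d\ge2$, and $\mu$ is a probability measure with a smooth positive density. We write $L^2_0$ for the functions of mean zero in $L^2(\mu)$. A Lipschitz map $\Phi=(\Phi_k)$ from $M$ to a separable Hilbert space induces, almost everywhere, the tensor

$$\gamma(\Phi)=\sum_k d\Phi_k\otimes d\Phi_k .$$

We call $\Phi$ *short* if $\gamma(\Phi)\le G$, that is, if it is 1-Lipschitz for the geodesic distance.

### 2.1. Conductivities

A *conductivity* is a finite measure $a$ with values in the nonnegative symmetric contravariant 2-tensors. We view it as a positive linear functional $T\mapsto a(T)$ on continuous symmetric covariant 2-tensors. Its energy is

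$$\mathcal E_a(f)=\inf\Big\{\liminf_n a(df_n\otimes df_n):\ f_n\in C^\infty(M),\ f_n\to f\text{ in }L^2(\mu)\Big\}.$$

The lower semicontinuous envelope of a densely defined Markovian quadratic form is a Dirichlet form [7]. Hence $\mathcal E_a$ has a self-adjoint generator $L_a\ge0$, and $e^{-tL_a}$ is a Markov semigroup that is reversible for $\mu$. For maps we put $\mathcal E_a(\Phi)=\sum_k\mathcal E_a(\Phi_k)$.

If $a=g^{-1}\mu$ for a smooth Riemannian metric $g$, then $L_a$ is the weighted Laplacian of $(M,g,\mu)$. We call such a conductivity *classical*. The limiting operators of the $\alpha$-family in [1] are of this kind.

### 2.2. One scale and all scales

Suppose that $L_a$ has discrete spectrum $\{\lambda_j\}_{j\ge1}$ on $L^2_0$, with orthonormal eigenfunctions $\psi_j$. Its diffusion map is

$$\Psi_a=\big(\varphi(\lambda_j)^{1/2}\psi_j\big)_{j\ge1}.$$

We consider two profiles $\varphi$:

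- The *single-time* profile is $\varphi(\lambda)=e^{-2t\lambda}$. Then $|\Psi_a(x)-\Psi_a(y)|$ is the diffusion distance $D_t(x,y)$.
- The *multiscale* profile is $\varphi(\lambda)=\lambda^{-s}$, with $s>1+d/2$. The squared distance is then proportional to $\int_0^\infty t^{s-1}D_t(x,y)^2\,dt$. By Weyl's law, the bound on $s$ is needed for a classical diffusion map to be Lipschitz.

We call $\gamma(\Psi_a)$ the *diffusion metric*. It records the diffusion distances between infinitely close points.

### 2.3. The isometry problem

We say that $a$ *realizes* $G$ if $\Psi_a$ is Lipschitz and

$$\gamma(\Psi_a)=G\quad\mu\text{-a.e.},\qquad\mathcal E_a(\Psi_a)=a(G).\tag{1}$$

The second condition asks for isometry also where $a$ is singular. It follows from the first when $a$ has smooth coefficients, even degenerate ones, since then $\mathcal E_a(\Phi)=a(\gamma(\Phi))$ for Lipschitz $\Phi$.

Such a map is injective on a set of full measure. Indeed, the coordinates of any smooth embedding of $M$ are almost everywhere limits of affine combinations of the $\psi_j$.

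Changing $t$ only rescales the unknown $a$, so we take $t=1/2$ in the proofs. The effective scale is the size of $G$: the short-time regime of [2–5] corresponds to very large multiples of a fixed metric.

## 3. A maximum entropy principle

### 3.1. Diffusion maps as optimal short maps

For a Lipschitz map $\Phi$ with mean $\bar\Phi$, let $K_\Phi$ be the operator on $L^2_0$ with kernel $\langle\Phi(x)-\bar\Phi,\Phi(y)-\bar\Phi\rangle$. It determines $\Phi$ up to a rigid motion. Its eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ are the principal variances of the image. Define

$$\operatorname{Ent}(\Phi)=\sum_j\eta(\kappa_j),\qquad
\eta(\kappa)=\begin{cases}\kappa-\kappa\log\kappa&\text{(single time)},\\[2pt] \frac{s}{s-1}\,\kappa^{1-1/s}&\text{(multiscale)}.\end{cases}$$

**Theorem 1.** *For either profile, the following hold.*

1. *Among short maps, $\operatorname{Ent}$ has a maximizer, which is unique up to a rigid motion.*
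2. *The maximizer is the diffusion map of a conductivity $a$ with $\mathcal E_a(\Psi_a)=a(G)$.*
3. *Conversely, if $\Psi_a$ is short and $\mathcal E_a(\Psi_a)=a(G)$, then $\Psi_a$ is the maximizer.*

*In particular, all conductivities that realize $G$ have the same generator, and one exists if and only if the maximizer is isometric almost everywhere.*

The proof is in Appendix A. No kernel or random walk appears in the optimization problem. The Markov generator arises as its Lagrange multiplier.

### 3.2. Uniqueness and stability

By Theorem 1, a classical diffusion is determined by $\mu$ and by its diffusion metric at one time, however large. One might expect the inversion to be exponentially unstable, since $e^{-tL}$ is infinitely smoothing. In fact it costs at most two derivatives.

**Proposition 2.** *Let $\gamma,\gamma'$ be the diffusion metrics at time $t$ of the classical conductivities $g^{-1}\mu$ and $g'^{-1}\mu$. Then*

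$$\|g^{-1}-g'^{-1}\|_{H^{-1}}\le C\,\|\gamma-\gamma'\|_{H^1},$$

*where $C$ depends only on $(M,g,\mu)$, on $t$, and on a pointwise upper bound for $g'^{-1}$.*

### 3.3. Relation to other variational methods

On a finite graph, Tsuda and Noble [8] showed that maximizing the von Neumann entropy under constraints on the edges yields a diffusion kernel. Theorem 1 is a continuum form of that principle. Deducing uniqueness from the convexity of a free energy goes back to Mermin [9], and conductivity measures appear as multipliers in shape optimization [10].

With variance in place of entropy one obtains maximum variance unfolding [11]. Its dual is the fastest mixing problem [12], whose analog on manifolds was studied by Nayatani [13].

Duality yields a short map that is tight wherever the multiplier acts. It does not say that the map is isometric. Deciding when this happens is the main work of this paper.

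## 4. Isometric diffusion maps at a single time

In this section $\varphi(\lambda)=e^{-2t\lambda}$.

### 4.1. The case $d=2$: every metric is a diffusion metric

**Theorem 3.** *In any dimension, the maximizer $\Psi$ satisfies*

$$\operatorname{rank}\big(G-\gamma(\Psi)\big)\le d-2\quad\text{almost everywhere}.$$

*Consequently, on a closed surface, for every $G$, $\mu$ and $t>0$ there is a conductivity that realizes $G$, and its generator is unique.*

The proof is in Appendix B. As in Nash's construction [14], unused length leaves room for wrinkles. The difficulty is that the defect $G-\gamma(\Psi)$ is only measurable, and nothing is known about the regularity of $a$.

We therefore average $\Psi$ at a small scale $r$. If the defect has rank at least $d-1$, its averaged version singles out tubes of width $r$. The bumps adapted to these tubes have mean Rayleigh quotient $o(\log(1/r))$. On the other hand, a bounded heat kernel forces each quotient to be at least of order $\log(1/r)$.

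The weak solution is a limit of classical ones.

**Proposition 4.** *On a closed surface, for every $G$, $\mu$ and $t$, there are classical conductivities whose diffusion maps converge in $H^1(M;\ell^2)$ to a maximizer. Their diffusion metrics converge to $G$ in $L^1$.*

### 4.2. The case $d\ge3$: directed diffusions as an obstruction

The tubes exist because a field of lines can be integrated. A field of planes need not be integrable, and a diffusion directed along it can reach every point.

**Proposition 5.** *On every closed manifold of dimension $d\ge3$, and for every $\mu$ and $t$, there is a smooth metric $G$ whose maximizer has a defect of rank $d-2$ on an open set. No conductivity realizes this metric.*

**Proof.** Choose vector fields $X_i$ that satisfy Hörmander's bracket condition on $M$, such that on some coordinate ball the only nonzero ones are

$$\partial_1\quad\text{and}\quad\partial_2+x_1\partial_3+\dots+x_1^{d-2}\partial_d .$$

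Let $a=\sum_i X_i\otimes X_i\,\mu$. By the subelliptic estimates [15], the $\lambda_j$ grow at least like a power of $j$, and each $C^k$ norm of $\psi_j$ grows at most like a power of $\lambda_j$. Thus $\Psi_a$ is smooth. Expansions of smooth functions converge in $C^1$, so $\gamma(\Psi_a)$ is positive definite.

Let $S\ge0$ be a smooth tensor, supported in the ball, that annihilates the two fields and has rank $d-2$ on an open set. Put $G=\gamma(\Psi_a)+S$. Then $\Psi_a$ is short, and $\mathcal E_a(\Psi_a)=a(G)$ because $a(S)=0$. By Theorem 1 it is the maximizer. □

On a surface, the same argument applies with the fields $\partial_1$, $x_1\partial_2$ and with $S=0$. It gives a smooth metric whose unique generator is degenerate. Hence Theorem 3 cannot hold within the classical conductivities.

### 4.3. Geometry and statistics

In Theorem 3 the measure is arbitrary, so the diffusion metric of a surface places no constraint on the density. Distances between points that are far apart do determine it.

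**Proposition 6.** *Let $D_t$ and $D'_{t'}$ be the diffusion distances of the weighted Laplacians of two closed connected manifolds $(M,g,\mu)$ and $(M',g',\mu')$. Every isometry from the metric space $(M,D_t)$ onto $(M',D'_{t'})$ is a diffeomorphism that carries $g/t$ to $g'/t'$ and $\mu$ to $\mu'$.*

Propositions 2, 4 and 6 are proved in Appendix C.

## 5. Combining the scales

The obstruction of Proposition 5 arises because the exponential profile gives very little weight to fine oscillations. The multiscale profile gives them more.

**Theorem 7.** *Let $\varphi(\lambda)=\lambda^{-s}$.*

1. *If $1+d/2<s\le(d+5)/2$, then for every $M$, $G$ and $\mu$ there is a conductivity that realizes $G$, and its generator is unique.*
2. *If $d\ge3$ and $s>(d+5)/2$, there is a left-invariant metric on $SU(2)\times\mathbb T^{d-3}$, with $\mu$ the Haar measure, that no conductivity realizes.*

The proof is in Appendix B. Take, for instance, $s=(d+3)/2$, and let $\mu$ be the normalized volume. The theorem then assigns to each closed Riemannian manifold an almost everywhere isometric map into $\ell^2$, with no small parameter and no auxiliary choice. By uniqueness, every isometry of $M$ acts on the image by an orthogonal transformation. Since $\operatorname{Ent}$ is homogeneous, dilating $M$ dilates the image.

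## 6. Finite data sets

Let $M\subset\mathbb R^D$ carry the induced metric, and let $x_1,\dots,x_n$ be distinct points of $M$ with empirical measure $\mu_n$.

**Construction of the discrete map**

1. Join $x_i$ and $x_j$ when $|x_i-x_j|\le\varepsilon_n$.
2. Consider the centered positive semidefinite matrices $K$ with $K_{ii}-2K_{ij}+K_{jj}\le|x_i-x_j|^2$ on every edge.
3. Among them, let $K_n$ maximize the concave function $\operatorname{Tr}\eta(K/n)$.

**Proposition 8.** *Suppose that $\mu_n\to\mu$ weakly, that $\varepsilon_n\to0$, and that the covering radius of the sample is $o(\varepsilon_n)$. For either profile and large $n$, $K_n$ is the Gram matrix of the diffusion map of a graph Laplacian with nonnegative weights on the edges. If $\Psi_a$ is the maximizer of Theorem 1, then*

$$\max_{i,j}\big|(K_n)_{ij}-\langle\Psi_a(x_i),\Psi_a(x_j)\rangle\big|\to0,$$

*and each eigenvalue of the graph Laplacian converges to the corresponding eigenvalue of $L_a$.*

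For independent samples from $\mu$, the hypotheses hold almost surely if $\varepsilon_n\to0$ and $n\varepsilon_n^d/\log n\to\infty$. The proof, in Appendix C, is a compactness argument of the kind used for maximum variance unfolding in [16].

## 7. Conclusion

Once the stationary distribution is fixed, the requirement that local distances be preserved selects at most one diffusion, and a convex program approximates it from samples. The requirement can always be met on surfaces. In higher dimensions it can always be met by a suitable combination of scales, but not by a single one. The regularity of the weak solutions remains open.

## Appendix A. Duality

The letters $C$ and $c$ denote positive constants. For $\lambda\ge0$ put

$$\zeta(\lambda)=\sup_{\kappa\ge0}\big(\eta(\kappa)-\lambda\kappa\big).$$

This equals $e^{-\lambda}$ for the single-time profile and $\lambda^{1-s}/(s-1)$ for the multiscale one. When finite, the supremum is attained only at $\kappa=\varphi(\lambda)$. Let $Z(a)=\sum_{j\ge1}\zeta(\lambda_j)$, with $Z(a)=\infty$ if the spectrum is not discrete.

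**Lemma 9.** *If $\Phi$ is $R$-Lipschitz on the support of a probability measure on $M$, its principal variances for that measure satisfy $\kappa_j\le CR^2j^{-1-2/d}$. For the measure $\mu$, the same bound holds with $R^2=\int\operatorname{tr}_G\gamma(\Phi)\,d\mu$.*

**Proof.** The tail $\sum_{j>N}\kappa_j$ is the least mean square error in approximating $\Phi$ by a map into an affine space of dimension $N$. In the first case, use a map that is constant on each of $N$ cells of diameter at most $CN^{-1/d}$. In the second, project onto the first $N+1$ eigenfunctions of the weighted Laplacian of $(M,G,\mu)$. Both errors are at most $CR^2N^{-2/d}$. Finally, $\kappa_1\le CR^2$ and $N\kappa_{2N}\le\sum_{j>N}\kappa_j$. □

For both profiles, this bound makes $\sum_j|\eta(\kappa_j)|$ converge uniformly. Thus the entropies of a sequence of maps converge whenever $R$ stays bounded and each $\kappa_j$ converges.

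**Lemma 10.** *Every short map is a uniform limit of smooth short maps with finite-dimensional range. If $\Phi$ is Lipschitz, $T$ is continuous and $\gamma(\Phi)\le T$ almost everywhere, then $\mathcal E_a(\Phi)\le a(T)$.*

**Proof.** Keep finitely many coordinates, and apply the heat semigroup of $G$ for a short time $u$. This multiplies the Lipschitz constant by at most $e^{Cu}$, so a slight rescaling gives the first claim.

Apply that claim to a smooth metric $G'\ge T$. Lower semicontinuity gives $\mathcal E_a(\Phi)\le a(G')$. Now let $G'\to T$ uniformly. □

The next lemma is the Gibbs variational principle.

**Lemma 11.** *If $Z(a)<\infty$ and $\Phi$ is Lipschitz, then $\operatorname{Ent}(\Phi)\le\mathcal E_a(\Phi)+Z(a)$. Equality holds if and only if $K_\Phi=\varphi(L_a)$.*

**Proof.** Let $\{e_j\}$ be an orthonormal basis of $L^2_0$ with $K_\Phi e_j=\kappa_je_j$, zero eigenvalues included. The matrix $w_{jk}=\langle e_j,\psi_k\rangle^2$ is doubly stochastic, so

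$$\mathcal E_a(\Phi)+Z(a)-\operatorname{Ent}(\Phi)=\sum_{j,k}w_{jk}\big(\kappa_j\lambda_k+\zeta(\lambda_k)-\eta(\kappa_j)\big).$$

Each term is nonnegative. All of them vanish exactly when $w_{jk}>0$ implies $\kappa_j=\varphi(\lambda_k)$. □

**Proof of Theorem 1.** The kernels of short maps are uniformly bounded and uniformly Lipschitz, and a uniform limit of them is again such a kernel. By Lemma 9 a maximizer $\Psi$ exists.

For continuous positive definite $T$, let $V(T)$ be the supremum of $\operatorname{Ent}(\Phi)$ over smooth finite-dimensional maps with $\gamma(\Phi)\le T$. Lemmas 9 and 10 show that $V$ is locally bounded and that $V(G)=\operatorname{Ent}(\Psi)$.

The direct sum $\sqrt\theta\,\Phi\oplus\sqrt{1-\theta}\,\Phi'$ averages both $\gamma$ and $K$, and $K\mapsto\operatorname{Tr}\eta(K)$ is concave. Hence $V$ is concave, and it has a continuous supergradient $a$ at $G$:

$$V(T)\le V(G)+a(T-G).$$

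Since $V$ is nondecreasing, $a$ is a conductivity. Taking $T=\gamma(\Phi)+\varepsilon G$ and letting $\varepsilon\to0$ gives

$$\operatorname{Ent}(\Phi)-a(\gamma(\Phi))\le V(G)-a(G)$$

for every smooth finite-dimensional $\Phi$.

Let $f_1,\dots,f_N\in L^2_0$ be orthonormal, with finite energy. Apply the last inequality to smooth approximations of $(\sqrt{\kappa_j}f_j)_{j\le N}$ that attain the infimum defining $\mathcal E_a$. Pass to the limit and optimize over the $\kappa_j$. We obtain

$$\sum_{j\le N}\zeta\big(\mathcal E_a(f_j)\big)\le V(G)-a(G).$$

Therefore $L_a$ has discrete spectrum, and $Z(a)\le V(G)-a(G)$. By Lemmas 10 and 11, every maximizer satisfies

$$V(G)=\operatorname{Ent}(\Psi)\le\mathcal E_a(\Psi)+Z(a)\le a(G)+Z(a)\le V(G).$$

Equality holds throughout, so $K_\Psi=\varphi(L_a)$ and $\mathcal E_a(\Psi)=a(G)$. This proves parts 1 and 2.

Under the hypotheses of part 3, we have $\operatorname{Ent}(\Psi_a)=\mathcal E_a(\Psi_a)+Z(a)=a(G)+Z(a)$. By Lemmas 10 and 11, this bounds the entropy of every short map. Finally, $\varphi$ is injective, so $K_\Psi$ determines $L_a$. □

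## Appendix B. Vanishing of the defect

Let $\Psi=\Psi_a$ be the maximizer, with $a$ as in Theorem 1(2). Write $\mathcal E=\mathcal E_a$, $\kappa_j=\varphi(\lambda_j)$ and $S=G-\gamma(\Psi)\ge0$. Since $\Psi$ is short,

$$\sum_j\kappa_j\|\nabla\psi_j\|^2\le d.\tag{B.1}$$

All constants below are independent of the small parameter $r$.

### B.1. Averaging over translations

Around any point there is a chart, containing the Euclidean ball $B_4$, in which $\mu$ is a constant multiple of Lebesgue measure. Let $I$ be the Euclidean metric of the chart. Fix a continuous cutoff $0\le\chi\le1$, equal to 1 on $B_1$ and supported in $B_2$.

Let $\chi_0$ be smooth, equal to 1 on $B_3$ and supported in $B_4$. For each $i$ choose $j\ne i$, and set

$$X_i=\partial_j(\chi_0x_j)\,\partial_i-\partial_i(\chi_0x_j)\,\partial_j .$$

These fields are divergence free, and $X_i=\partial_i$ on $B_3$. For $|v|\le1$, let $\tau_v$ be the time-one flow of $\sum v_iX_i$. It preserves $\mu$, and $\tau_v(x)=x+v$ on $B_2$.

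The maps $\Psi\circ\tau_v$ and $\Psi$ have the same entropy. Lemmas 10 and 11 give

$$a(\tau_v^*G)\ge\mathcal E(\Psi\circ\tau_v)\ge\operatorname{Ent}(\Psi)-Z(a)=a(G).\tag{B.2}$$

The smooth function $v\mapsto a(\tau_v^*G)$ thus has a minimum at 0. Hence $a(\tau_v^*G)\le a(G)+C|v|^2$.

Let $\rho_r(v)=c_r(e^{-|v|/r}-e^{-1/r})_+$, normalized to have integral 1. For small $r$,

$$|\nabla\rho_r|\le r^{-1}\big(\rho_r+r^2\mathbf 1_{B_1}\big),\qquad\int|v|^2\rho_r\,dv\le Cr^2.\tag{B.3}$$

Set $G_r=\int\tau_v^*G\,\rho_r(v)\,dv$ and $\Psi_r=\int\Psi\circ\tau_v\,\rho_r(v)\,dv$. Then

$$a(G_r)\le a(G)+Cr^2.\tag{B.4}$$

On $B_2$ define the $C^1$ tensors $S_r=S*\rho_r$ and $T_r=G_r-\gamma(\Psi_r)$. For $w\in\mathbb R^d$,

$$T_r(x)(w,w)=S_r(x)(w,w)+\frac12\iint|\partial_w\Psi(y)-\partial_w\Psi(z)|^2\rho_r(x-y)\rho_r(x-z)\,dy\,dz.\tag{B.5}$$

**Lemma 12.** *For both profiles, $a(\chi S_r)\le Cr^2$. For the single-time profile, $a(\chi T_r)=o\big(r^2\log(1/r)\big)$.*

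**Proof.** Consider the map $x\mapsto(\Psi(\tau_vx))_v$, with values in $L^2(\rho_r\,dv;\ell^2)$. Its induced tensor is at most $G_r-\chi S_r$. Its energy is $\int\mathcal E(\Psi\circ\tau_v)\rho_r\,dv$, which is at least $a(G)$ by (B.2). Lemma 10 and (B.4) give the first bound.

By Jensen's inequality, $\gamma(\Psi_r)\le G_r$ on $M$. Hence $\gamma(\Psi_r)\le G_r-\chi T_r$, and

$$a(\chi T_r)\le Cr^2+\mathcal E(\Psi)-\mathcal E(\Psi_r)\le Cr^2+2\,\mathcal E(\Psi,\Psi-\Psi_r).$$

The coordinates of $\Psi$ are eigenfunctions, and $\tau_v$ preserves $\mu$. Therefore

$$2\,\mathcal E(\Psi,\Psi-\Psi_r)=\sum_j\kappa_j\lambda_j\int\|\psi_j\circ\tau_v-\psi_j\|^2\rho_r\,dv\le\sum_j\kappa_j\lambda_j\min\big\{4,\,Cr^2\|\nabla\ps_j\|^2\big\}.$$

Split this sum at $\lambda_j=\Lambda$. By (B.1) and dominated convergence, the terms with $\lambda_j\le\Lambda$ contribute $r^2o(\Lambda)$ as $\Lambda\to\infty$. By Lemma 9, $\sum e^{-\theta\lambda_j}<\infty$ for some $\theta<1$, so the other terms contribute at most $Ce^{-c\Lambda}$. Take $\Lambda=(2/c)\log(1/r)$. □

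### B.2. Proof of Theorem 3

*A lower bound for Rayleigh quotients.* If $\|f\|=1$, Jensen's inequality and the boundedness of $\Psi$ give

$$e^{-\mathcal E(f)}\le\langle f,e^{-L_a}f\rangle=\Big(\int f\,d\mu\Big)^2+\Big|\int f\,\Psi\,d\mu\Big|^2\le C\mu(\operatorname{supp}f).$$

Thus every nonzero $f$ satisfies

$$\mathcal E(f)\ge\Big(\log\frac1{\mu(\operatorname{supp}f)}-C\Big)\|f\|^2.\tag{B.6}$$

*An auxiliary metric.* On $B_2$ let $h=I+r^{-2}T_r$. By Lemma 12,

$$a(\chi h)=o(\log(1/r)).\tag{B.7}$$

Moreover, for all $k$ and $w$,

$$I\le h\le Cr^{-2}I,\qquad|\partial_kh(w,w)|\le Cr^{-1}h(w,w),\qquad|\partial_wT_r|\le C\,h(w,w)^{1/2}.\tag{B.8}$$

The first bound is clear. The second follows by differentiating the kernels in (B.5) and using (B.3). For the third, write

$$\partial_k\partial_w\Psi_r(x)=\int\big(\partial_w\Psi(y)-\partial_w\Psi_r(x)\big)\,\partial_k\rho_r(x-y)\,dy .$$

The last term of (B.5) is the variance of $\partial_w\Psi$ for the weight $\rho_r(x-\cdot)$. By (B.3) and the Cauchy–Schwarz inequality,

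$$|\partial_k\partial_w\Psi_r|\le r^{-1}T_r(w,w)^{1/2}+Cr|w|.$$

Now differentiate $T_r=G_r-\gamma(\Psi_r)$, using that $d\Psi_r$ and the derivatives of $G_r$ are bounded.

*The set where the defect is large.* Suppose that $\operatorname{rank}S\ge d-1$ on a set of positive measure, and center the chart at a density point of this set. A nonnegative matrix of rank at least $d-1$ has a positive definite principal block of size $d-1$. After relabeling the coordinates as $x=(x_1,y)$, there is $\delta>0$ such that the $y$-block of $S$ is at least $4\delta I$ on a subset of $B_{1/2}$ of positive measure.

Let $\sigma$ be the least eigenvalue of the $y$-block of $T_r$. Since $T_r\to S$ in $L^1(B_2)$, the set

$$\Omega_r=\{x\in B_{1/2}:\sigma(x)\ge3\delta\}$$

has measure at least $c$ for small $r$.

Write $d_h$ and $B_h$ for distances and balls in the metric $h$. By (B.8), $\sigma$ is $C$-Lipschitz for $d_h$. Hence there is $c_1>0$ such that

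$$B_h(z,c_1)\subset B_1\cap\{\sigma\ge\delta\}\qquad\text{for all }z\in\Omega_r .$$

**Lemma 13.** *There is $c_2>0$ with the following property. Each $z\in\Omega_r$ has a neighborhood $\Theta_z\subset B_h(z,c_1)$ with $\mu(\Theta_z)\le Cr^{d-1}$, and $C^1$ coordinates $(p,u)$ centered at $z$ that map $\Theta_z$ onto the cylinder $\{|p|<c_2,\ |u|<c_2\}\subset\mathbb R\times\mathbb R^{d-1}$. In these coordinates,*

$$C^{-1}(dp^2+|du|^2)\le h\le C(dp^2+|du|^2).$$

**Proof.** On $B_h(z,c_1)$ complete the square:

$$h=A(dy-b\,dx_1,\ dy-b\,dx_1)+\beta^2dx_1^2 .$$

Here $A$ is comparable to $r^{-2}I$, and $\beta\ge1$. The field $e=\partial_1+b\cdot\partial_y$ has $h$-length $\beta$ and is $h$-orthogonal to each vector $w$ in the $y$-directions. Differentiating these two relations gives

$$A(\partial_kb,w)=-(\partial_kh)(e,w),\qquad\partial_k(\beta^2)=(\partial_kh)(e,e).$$

The second bound in (B.8), in its bilinear form, then yields

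$$|\partial_kb|\le C\beta,\qquad|\partial_k\log\beta|\le C/r.\tag{B.9}$$

Let $(x_1,Y(x_1))$ be the integral curve of $e$ through $z$, and let $p(x_1)$ be its signed $h$-arclength. The curve exists at least for $|p|\le c_1/2$. Put $u=(y-Y(x_1))/r$, and let $\Theta_z=\{|p|<c_2,\ |u|<c_2\}$.

A segment in the $y$-directions of Euclidean length $c_2r$ has $h$-length at most $Cc_2$. Thus $\Theta_z\subset B_h(z,c_1)$ if $c_2$ is small. Since $|dx_1|\le|dp|$, its measure is at most $Cr^{d-1}$.

By (B.9), on $\Theta_z$ the value $\beta(x_1,y)$ is comparable to $\beta(x_1,Y(x_1))$, and

$$|b(x_1,y)-b(x_1,Y(x_1))|\le Cr\beta .$$

Consequently $\beta\,dx_1$ is comparable to $dp$, and $r^{-1}(dy-b\,dx_1)=du+O(1)\,dp$. This proves the comparison of the metrics. □

*Conclusion.* By Lemma 13 there is $c_3>0$ such that $B_h(z,5c_3)\subset\Theta_z$ for all $z\in\Omega_r$. Choose a maximal subset $\{z_i\}$ of $\Omega_r$ that is $c_3$-separated for $d_h$, and set

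$$f_i=\big(2c_3-d_h(\cdot,z_i)\big)_+ .$$

If several of the supports share a point, their centers lie in one set $\Theta_{z_i}$. In its coordinates they form a uniformly separated subset of a fixed cylinder. The supports therefore have bounded overlap, and $\sum_idf_i\otimes df_i\le C\chi h$ almost everywhere. Lemma 10 and (B.7) give

$$\sum_i\mathcal E(f_i)=o(\log(1/r)).$$

On the other hand, $\sum_if_i^2\ge c_3^2$ on $\Omega_r$, and each support has measure at most $Cr^{d-1}$. Summing (B.6) gives $\sum_i\mathcal E(f_i)\ge c\log(1/r)$ for small $r$, a contradiction. □

### B.3. Proof of Theorem 7

*Part 1.* Suppose that $S\ne0$ on a set of positive measure, and center the chart at a density point. Divide $\mathbb R^d$ into cubes of side $r$. Since $S$ is bounded, there are at least $cr^{-d}$ cubes $Q\subset B_1$ on which the mean of $S$ has an eigenvalue at least $c$.

We have $\rho_r(v)\ge cr^{-d}$ for $|v|\le\sqrt d\,r$. Each of these cubes therefore has a unit covector $\xi_Q$ such that

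$$\xi_Q\otimes\xi_Q\le CS_r\quad\text{on }Q.$$

Let $w(x)=\prod_i\sin^2(\pi x_i)$ on the unit cube, extended by zero, and let $x_Q$ be the corner of $Q$. Define the complex-valued functions

$$f_{Q,m}(x)=c_0\,r^{-d/2}\,w\Big(\frac{x-x_Q}r\Big)\,e^{2\pi i\,m\cdot(x-x_Q)/r},\qquad m\in3\mathbb Z^d\setminus\{0\},$$

where $c_0$ normalizes them in $L^2(\mu)$. The Fourier supports of $w$ and $w^2$ on the unit cube lie in $\{-2,\dots,2\}^d$. Thus the $f_{Q,m}$ are orthonormal and have mean zero.

For each $Q$, retain $\lfloor c/r\rfloor$ frequencies with $1/r\le|m|\le2/r$ that lie within distance $2\sqrt d$ of the line $\mathbb R\xi_Q$. This gives a family $\mathcal F$ whose cardinality $N$ is comparable to $r^{-d-1}$. On $Q$,

$$\gamma(f_{Q,m})\le Cr^{-d-2}\big(I+r^{-2}\xi_Q\otimes\xi_Q\big).$$

Lemmas 10 and 12 now give

$$\sum_{f\in\mathcal F}\mathcal E(f)\le Cr^{-d-3}\,a\big(\chi(I+r^{-2}S_r)\big)\le CNr^{-2}.$$

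Apply Jensen's inequality to the spectral measure of each $f$, and then to the sum:

$$\sum_{f\in\mathcal F}\langle f,L_a^{-s}f\rangle\ge\sum_{f\in\mathcal F}\mathcal E(f)^{-s}\ge c\,r^{2s-d-1}\ge c\,r^4.\tag{B.10}$$

The last step uses $s\le(d+5)/2$.

We show that the same sum is $o(r^4)$. Let $\Pi_r$ be the orthogonal projection onto the span of $\mathcal F$. Let $\psi\in H^1$, with mean $\psi_Q$ on $Q$. Up to a constant factor, the numbers $\langle\psi,f_{Q,m}\rangle$ are Fourier coefficients of

$$F_Q=(\psi-\psi_Q)\,w\big((\cdot-x_Q)/r\big)$$

at frequencies of size at least $r^{-2}$. Poincaré's inequality gives $\|\nabla F_Q\|\le C\|\nabla\psi\|_{L^2(Q)}$. By Parseval's identity,

$$\|\Pi_r\psi\|^2\le Cr^4\|\nabla\psi\|^2 .$$

If $\psi$ is smooth, then $F_Q\in H^2_0(Q)$ and $|\nabla^2F_Q|\le C_\psi/r$, which gives $\|\Pi_r\psi\|^2\le C_\psi r^6$. By density, $\|\Pi_r\psi\|^2=o(r^4)$ for each $\psi\in H^1$. Dominated convergence and (B.1) yield

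$$\sum_{f\in\mathcal F}\langle f,L_a^{-s}f\rangle=\sum_j\kappa_j\|\Pi_r\psi_j\|^2=o(r^4).$$

This contradicts (B.10), so $S=0$ almost everywhere.

*Part 2.* Let $X_1,X_2,X_3$ be the standard left-invariant fields on $SU(2)$, and let $Y_i$ be the coordinate fields of $\mathbb T^{d-3}$. Take

$$a=\Big(X_1\otimes X_1+X_2\otimes X_2+\sum_iY_i\otimes Y_i\Big)\mu .$$

By the Peter–Weyl theorem, the eigenvalues of $L_a$ are

$$\lambda=\ell(\ell+1)-m^2+|k|^2,\qquad\ell\in\{0,\tfrac12,1,\dots\},\quad m=-\ell,\dots,\ell,\quad k\in\mathbb Z^{d-3},$$

each triple occurring with multiplicity $2\ell+1$. For the metric in which all these fields are orthonormal, a normalized eigenfunction has $\|\nabla\psi\|^2=\ell(\ell+1)+|k|^2$.

Note that $\ell(\ell+1)-m^2\ge\ell(\ell-|m|+1)$. Hence $\lambda\le\Lambda$ forces $\ell\le\Lambda$ and $|k|^2\le\Lambda$. For $\ell>0$ it leaves at most $C\Lambda/\ell$ values of $m$. For $\Lambda\ge1$ we obtain

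$$\sum_{\lambda_j\le\Lambda}\|\nabla\psi_j\|^2\le C\Lambda^{4+(d-3)/2}=C\Lambda^{(d+5)/2}.$$

So $\sum_j\lambda_j^{-s}\|\nabla\psi_j\|^2<\infty$ when $s>(d+5)/2$.

Each eigenspace contributes a left-invariant tensor to $\gamma(\Psi_a)$. It follows that $\Psi_a$ is Lipschitz and that $\gamma(\Psi_a)$ is a left-invariant metric. Let $\omega$ be a nonzero left-invariant form annihilating $X_1$, $X_2$ and the $Y_i$, and put $G=\gamma(\Psi_a)+\omega\otimes\omega$. By Theorem 1(3), $\Psi_a$ is the maximizer for $G$, and it is not isometric. □

## Appendix C. Stability, approximation and rigidity

**Proof of Proposition 2.** Let $L,L'$ be the two generators, and put $w_{jk}=\langle\psi_j,\psi'_k\rangle^2$. Expanding the product gives

$$\int\langle g'^{-1}-g^{-1},\gamma-\gamma'\rangle\,d\mu=\sum_{j,k}w_{jk}(\lambda'_k-\lambda_j)(e^{-\lambda_j}-e^{-\lambda'_k}).$$

All terms are nonnegative. For fixed $N$, those with $j\le N$ are at least $c\,w_{jk}(\lambda'_k-\lambda_j)^2/(1+\lambda'_k)$. The sum is therefore at least

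$$c\sum_{j\le N}\|(1+L')^{-1/2}(L'-L)\psi_j\|^2\ge c'\sum_{j\le N}\|(L'-L)\psi_j\|_{H^{-1}}^2,$$

where we used the upper bound on $g'^{-1}$.

The eigenfunctions of $L$ span a dense subspace of $C^2(M)$. By compactness we can choose $N$ so that, at every point, a second-order operator without constant term is determined by its values on $\psi_1,\dots,\psi_N$. This injective bundle map has a smooth left inverse. Hence the last sum is at least $c\|g^{-1}-g'^{-1}\|^2_{H^{-1}}$. The integral on the left is at most $C\|g^{-1}-g'^{-1}\|_{H^{-1}}\|\gamma-\gamma'\|_{H^1}$, and the claim follows. □

**Proof of Proposition 4.** Let $J_r$ average tensors by parallel transport over geodesic balls of radius $r$. We use a smooth nonnegative radial kernel, normalized with respect to $\mu$ so that $J_rG=G$. This operator preserves nonnegativity, and its adjoint converges uniformly to the identity on each continuous tensor field.

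For every conductivity $b$, the conductivity $a=rG^{-1}\mu+b\circ J_r$ is classical. Minimize $Z(a)+a(G)$ over $b$. Minimizing sequences have bounded mass, so their conductivities $a$ are precompact in $C^\infty$. Hence a minimizer $a_r$ exists, given by some $b_r$. Let $\Psi^r$ and $\gamma_r$ be its diffusion map and diffusion metric.

By Duhamel's formula, the derivative of $Z$ at $a_r$ in a smooth direction $a'$ is $-a'(\gamma_r)$. Adding a conductivity to $b_r$, and rescaling $b_r$, we obtain the conditions

$$J_r\gamma_r\le G,\qquad b_r(G-J_r\gamma_r)=0.$$

The first gives $\int\operatorname{tr}_G\gamma_r\,d\mu\le2+o(1)$. The second, with Lemmas 10 and 11, gives

$$\operatorname{Ent}(\Psi^r)=Z(a_r)+a_r(\gamma_r)\ge Z(a_r)+a_r(G)-2r\ge\max_{\Phi\text{ short}}\operatorname{Ent}(\Phi)-2r .$$

Along a subsequence, each coordinate of $\Psi^r$ converges weakly in $H^1$ and strongly in $L^2$. By Lemma 9, the maps converge in $L^2(M;\ell^2)$ to a map $\Phi$, and the entropies converge too. Testing $J_r\gamma_r\le G$ against nonnegative tensor fields, and using weak lower semicontinuity, shows that $\Phi$ is short.

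Thus $\Phi$ is a maximizer, and $\int\operatorname{tr}_G\gamma(\Phi)\,d\mu=2$ by Theorem 3. The $H^1$ norms therefore converge, so the convergence is strong. This gives $\gamma_r\to G$ in $L^1$. □

**Proof of Proposition 6.** Rescale the metrics so that $t=t'=1/2$. The isometry extends to an affine isometry between the closed affine hulls of the two diffusion maps. Each eigenfunction of one manifold is then a smooth function on the other. Finitely many eigenfunctions embed a closed manifold, so the isometry is a diffeomorphism, and we identify $M$ with $M'$.

The continuous affine functions of $\Psi$ and of $\Psi'$ coincide, and their linear parts have the same norm. For these functions,

$$\sum_{j\ge1}e^{\lambda_j}|\langle f,\psi_j\rangle_\mu|^2=\sum_{j\ge1}e^{\lambda'_j}|\langle f,\psi'_j\rangle_{\mu'}|^2.\tag{C.1}$$

*The metrics agree.* Let $f_\varepsilon=\chi e^{iu/\varepsilon}$, with $\chi$ and $u$ smooth and real. The spectral measure of $\varepsilon^2L$ at $f_\varepsilon$ converges to the image of $\chi^2\mu$ under $|du|_g^2$, because all its moments do. The same holds for $L'$.

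Suppose that $|du|_g^2<\Lambda$ on $\operatorname{supp}\chi$. Then $f_\varepsilon$ differs by $o(1)$ in $L^2$ from its projection onto $\{\lambda_j\le\Lambda/\varepsilon^2\}$. By (C.1), for every $\Lambda'>\Lambda$, the component of this projection in $\{\lambda'_j\ge\Lambda'/\varepsilon^2\}$ tends to zero. The two $L^2$ norms are equivalent, so $|du|^2_{g'}\le\Lambda$ on $\operatorname{supp}\chi$. Localizing $\chi$ and exchanging the roles of the metrics gives $g=g'$.

*The measures agree.* Now $X=L-L'$ is a vector field. Let $\theta_z$ be its flow. The kernel $K(x,y)=\langle\Psi(x),\Psi(y)\rangle$ satisfies $L_xK=L_yK$. The analogous identity holds for $K'$, which differs from $K$ by a function of $x$ plus a function of $y$. Hence $(X_x-X_y)K$ is also a function of $x$ plus a function of $y$.

Fix $x$ and $x'$, and put $W(z)=\Psi(\theta_zx)-\Psi(\theta_zx')$. It follows that $\langle W(z),W(z')\rangle=U(z+z')$ for some function $U$. This function is bounded on $\mathbb R$, and $U''(2z)=|W'(z)|^2\ge0$. So $U$ is constant and $W'=0$.

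Therefore $d\Psi(X)$ is a constant vector, which must vanish because $\Psi$ is bounded. As $\Psi$ is an immersion, $X=0$. Thus $L=L'$, and the stationary measures coincide. □

**Proof of Proposition 8.** Under the hypotheses on $\varepsilon_n$, the graph is connected for large $n$, and the ratio of graph distance to geodesic distance tends to 1 uniformly [17]. The proof of Theorem 1 applies on the graph, with $T$ ranging over positive functions on the edges. Its multiplier is a family of nonnegative edge weights, and $K_n/n=\varphi(L_n)$ on the functions of mean zero, where $L_n$ is the associated Laplacian.

The discrete maximizers are $(1+o(1))$-Lipschitz for the geodesic distance. Their kernels are uniformly bounded and Lipschitz, so we may extend them to $M\times M$ with the same properties. Every subsequence has a further subsequence that converges uniformly to the kernel of a short map $\Phi$.

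Since $\mu_n\to\mu$, the traces of all powers of $K_n/n$ converge to those of $K_\Phi$. With Lemma 9, this gives convergence of each eigenvalue and of the entropy.

On the other hand, $(1-o(1))\Psi_a$ is admissible for the discrete problem, and its empirical entropy tends to $\operatorname{Ent}(\Psi_a)$ for the same reason. Hence $\operatorname{Ent}(\Phi)\ge\operatorname{Ent}(\Psi_a)$, and Theorem 1 gives $K_\Phi=K_{\Psi_a}$. The whole sequence therefore converges. Applying $\varphi^{-1}$ to the eigenvalues gives the last assertion. □
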